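# Linear Universality and Completeness of One-Layer $\mathbf L^q$ Solid Harmonic Scattering on Discrete Atomic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $\mathbf L^q$ moments, $1\le q\le 2$, of one layer of Gaussian solid harmonic wavelet moduli in dimension $n\ge2$. The inputs are sums of point masses, or of equal-width Gaussians, with positive charges. Consider molecules with finitely many species whose interatomic distances lie in a fixed locally finite set, for example all molecules on a grid. We prove that linear combinations of the moments approximate every isometry invariant energy whose interactions are $O(r^{-n-\eta})$ for some $\eta>0$. The error per atom is arbitrarily small, uniformly in the number of atoms. As a consequence, the moments determine every molecule and every periodic crystal up to isometry, with no restriction on the atomic positions.

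## 1 General Notation

Throughout, $n\ge2$ and $\mathbb N=\{1,2,\dots\}$. We write $|x|$ for the Euclidean norm of a vector, $|X|$ for the size of a finite set, and $B_R$ for the ball of radius $R$ about the origin. The $\mathbf L^q(\mathbb R^n)$ norm is $\|\cdot\|_q$, and $\|D\tau\|_\infty$ is the supremum of the operator norm of the Jacobian of $\tau$. Isometries include reflections. The letter $K$ denotes constants that may change from line to line.

A set $X$ is *$d$-separated* if its distinct points are at least $d$ apart. Comparing volumes then gives
$$|X\cap(x+B_R)|\le(1+2R/d)^n.\tag{1}$$

## 2 Introduction

Scattering transforms [11] build invariants by alternating wavelet convolutions with a modulus and then integrating. The authors of [10] used solid harmonic wavelets to obtain isometry invariants of molecular densities. They integrated several powers $q$ of the moduli and regressed quantum energies on the results. Both [10] and [19] tested whether such regressions extrapolate to systems larger than those used for training. On the mathematical side, [1] treats invariance and deformation stability for $q=2$ in dimension $n\ge3$, following [4], and proposes the exponents $q\in[1,2)$ as a next step.

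Invariance and stability do not show that a regression can succeed. The coefficients must also distinguish different structures, and their linear span must contain good approximations of the energy at every system size. One layer with $q=2$ fails on both counts, because it depends only on pair distances. Higher correlations are not an automatic remedy: atom-centered three-body and four-body descriptors are incomplete [14], and there are noncongruent environments that agree on all clusters of up to seven neighbors [5].

Other constructions do have guarantees. Moment tensors [18] and the atomic cluster expansion [7] span the invariant polynomials of an environment, using contractions of unbounded order. Complete descriptors and networks for finite point clouds are given in [13, 8], and a complete invariant of crystals is given in [3]. The closest precedent for our setting is the density fingerprint [9]. It records the distribution of values of a periodic set convolved with balls of all radii, and [9] proves that it determines generic crystals. We are not aware of a completeness or linear approximation theorem for the one-layer coefficients of [10].

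## 3 Our Contributions

We show that one layer suffices once the exponent is allowed to vary. All results concern the Gaussian wavelets of [10] and the atomic densities of Section 4.2.

1. **Linear universality (Theorem 7).** Fix finitely many species and a locally finite set of allowed distances. In the norm measuring the worst error per atom over molecules of all sizes, the span of the one-layer coefficients with $q\in[1,2]$ has the same closure as the space of tempered energies. This closure contains every cluster count and every scattering coefficient of finite depth.
2. **Completeness (Theorems 10 and 12).** The same coefficients determine every molecule and every periodic crystal up to isometry, without a genericity assumption. Molecules with at most $N$ atoms are determined by $2(n+1)N+1$ suitably chosen coefficients with even exponents.
3. **A stable metric (Theorem 14).** For atoms of positive width, a weighted norm like that of [1] gives a metric on congruence classes. It is Lipschitz under deformations of separated structures with bounded charges.

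The proof uses the three indices in turn. For even $q$, a coefficient is a sum over $q$-tuples of atoms. The scale isolates the sum of their squared distances to their barycenter. The degree isolates the product of those distances. As $q\to\infty$, this product yields a polynomial in $1/q$ whose roots identify a cluster.

The results are qualitative. We do not bound the degrees, scales or regression weights that a given accuracy requires.

## 4 Background and Basic Properties

### 4.1 Solid Harmonics

Take a real orthonormal basis of the spherical harmonics of degree $\ell$, extend its elements to homogeneous harmonic polynomials, and collect them in a vector $H_\ell$. Rescale so that $|H_\ell(x)|=|x|^\ell$. The addition theorem [12] reads
$$H_\ell(u)\cdot H_\ell(v)=|u|^\ell|v|^\ell P_\ell(\cos\theta),\tag{2}$$
where $\theta$ is the angle between $u$ and $v$, and $P_\ell$ is the Legendre polynomial of dimension $n$ with $P_\ell(1)=1$.

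For $n=2$ we have $P_\ell(\cos\theta)=\cos\ell\theta$. For $n\ge3$, Laplace's formula [12] gives
$$P_\ell(\cos\theta)=K_n\int_{-1}^1(\cos\theta+iv\sin\theta)^\ell(1-v^2)^{\lambda-1}\,dv,\qquad\lambda=\frac{n-2}{2}.\tag{3}$$

### 4.2 Wavelets and Scattering Coefficients

For $\ell\in\mathbb N$ and $j\in\mathbb Z$, set
$$\psi_\ell(x)=\kappa_\ell e^{-|x|^2/2}H_\ell(x),\qquad\psi_{j,\ell}(x)=2^{-nj}\psi_\ell(2^{-j}x),\qquad\sigma_{j,\ell}f=|f*\psi_{j,\ell}|,$$
where $\kappa_\ell>0$ is chosen so that $\int|\psi_\ell|=1$. Up to normalization these are the wavelets of [10], and $\sigma_{j,\ell}$ is the special modulus of [1].

A *molecule* is a finite nonempty set $X\subset\mathbb R^n$ with charges $c:X\to(0,\infty)$. Two molecules are *congruent* if an isometry maps one onto the other and preserves charges. Fix a width $w\ge0$. Let $G_w$ be the centered Gaussian probability density with covariance $w^2I$, and let $G_0$ be the Dirac mass. Define
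$$\rho_X=\sum_{a\in X}c(a)G_w(\cdot-a),\qquad S_qX(j,\ell)=\|\sigma_{j,\ell}\rho_X\|_q^q.$$
We write $S_q(j,\ell)$ for the function $X\mapsto S_qX(j,\ell)$. By (2), it is invariant under congruence.

Hecke's identity [21, Chapter IV] is equivalent to $H_\ell(-\nabla)G_r=r^{-2\ell}H_\ell G_r$ for $r>0$. Therefore
$$\Psi_{j,\ell}:=G_w*\psi_{j,\ell}=(2^j/r_j)^\ell\,r_j^{-n}\psi_\ell(\cdot/r_j),\qquad r_j=\sqrt{w^2+4^j}.\tag{4}$$
In particular, $\Psi_{j,\ell}(x)$ is a positive multiple of $e^{-s_j|x|^2}H_\ell(x)$, where $s_j=1/(2r_j^2)$.

A *crystal* is a finite nonempty union of cosets of a full-rank lattice, with positive periodic charges. Its coefficient $\overline S_qX(j,\ell)$ is the integral of $(\sigma_{j,\ell}\rho_X)^q$ over a period cell, divided by the number of atoms in that cell. This does not depend on the cell.

A set of exponents $Q\subset[1,\infty)$ is *admissible* if it has a finite accumulation point or contains infinitely many even integers. The interval $[1,2]$ is admissible.

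### 4.3 Discrete Classes and Tempered Energies

Let $Z\subset(0,\infty)$ be finite and nonempty. Let $D\subset(0,\infty)$ be nonempty, with $D\cap(0,R]$ finite for every $R$. The *discrete class* $\mathcal M=\mathcal M(D,Z)$ consists of all molecules with charges in $Z$ and interatomic distances in $D$.

Its members are $d$-separated for $d=\min D$, and only finitely many congruence classes have diameter below a given bound. Each of the following lies in a single discrete class:

- any finite list of molecules;
- all finite pieces of finitely many crystals, or of a point set of finite local complexity with charges in $Z$;
- all molecules with atoms in $h\mathbb Z^n$ and charges in $Z$, for any fixed $h>0$.

Let $\mathcal E$ be the Banach space of congruence invariant functions $U:\mathcal M\to\mathbb R$ with
$$\|U\|_{\mathcal E}=\sup_{X\in\mathcal M}\frac{|U(X)|}{|X|}<\infty.$$
Adapting a standard condition from statistical mechanics [16], we call an invariant function $U$ a *tempered energy* if there are $K,\eta>0$ such that
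$$|U(X)-U(X_1)-U(X_2)|\le K\sum_{a\in X_1}\sum_{b\in X_2}|a-b|^{-n-\eta}\tag{5}$$
for every partition $X=X_1\sqcup X_2$. No cutoff radius or bound on the body order is assumed. Unscreened Coulomb interactions are excluded.

For $A\in\mathcal M$, the *cluster count* $\mathcal N_A(X)$ is the number of maps $A\to X$ that preserve distances and charges. Such counts underlie the cluster expansion of alloys [17]. We write $\mathcal N_z$ when $A$ is one atom of charge $z$. If $\Phi$ is invariant and vanishes on molecules of large diameter, then
$$\sum_{\emptyset\ne B\subset X}\Phi(B)=\sum_A\frac{\Phi(A)}{\mathcal N_A(A)}\,\mathcal N_A(X),\tag{6}$$
where the right side is a finite sum over congruence classes.

**Lemma 1.** *Every cluster count is a tempered energy. So is $X\mapsto\|\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}\rho_X\|_q^q$, for every depth $k$, all scales and degrees, and $1\le q<\infty$.*

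**Lemma 2.** *Every tempered energy belongs to $\mathcal E$ and is a limit in $\mathcal E$ of linear combinations of cluster counts.*

## 5 Linear Universality

### 5.1 Separating Scales, Degrees and Clusters

Fix a discrete class $\mathcal M$, and let $q$ be even. For a tuple $\mathbf a=(a_1,\dots,a_q)\in X^q$, with repetitions allowed, put
$$\bar a=\frac1q\sum_ia_i,\qquad E(\mathbf a)=\sum_i|a_i-\bar a|^2,\qquad\Pi(\mathbf a)=\prod_i|a_i-\bar a|,\qquad c(\mathbf a)=\prod_ic(a_i).$$
When $\Pi(\mathbf a)>0$, let $e_i=(a_i-\bar a)/|a_i-\bar a|$. For numbers $E,\Pi>0$, define
$$F_{q,E,\Pi,\ell}(X)=\sum_{\substack{\mathbf a\in X^q\\E(\mathbf a)=E,\ \Pi(\mathbf a)=\Pi}}c(\mathbf a)\prod_{i=1}^{q/2}P_\ell(e_{2i-1}\cdot e_{2i}).\tag{7}$$
Grouping tuples by their sets of entries and using (6) shows that this is a linear combination of cluster counts. For given $q$ and $E$, only finitely many values of $\Pi$ occur.

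The first step uses the scales to isolate $E$.

**Lemma 3.** *Let $q$ be even, let $\ell\in\mathbb N$, and let $\Lambda$ be a bounded linear functional on $\mathcal E$. If $\Lambda(S_q(j,\ell))=0$ for infinitely many $j\le0$, then*
$$\sum_{z\in Z}z^q\Lambda(\mathcal N_z)=0\qquad\text{and}\qquad\sum_{\Pi>0}\Pi^\ell\Lambda(F_{q,E,\Pi,\ell})=0\quad\text{for every }E>0.\tag{8}$$

The second step uses the degrees to isolate $\Pi$. It relies on a classical approximation theorem.

**Theorem 4** (Lavrentiev; see [15, Theorem 20.5])**.** *If a compact set $\Sigma\subset\mathbb C$ has empty interior and connected complement, then polynomials in $z$ are dense in $C(\Sigma)$.*

Let $\mathcal G$ be the algebra generated by the sequences $\ell\mapsto P_\ell(t)$, $-1\le t\le1$. By (6) and (7), the sequence $\ell\mapsto\Lambda(F_{q,E,\Pi,\ell})$ belongs to $\mathcal G$.

**Lemma 5.** *Consider finitely many sequences of the form $u_\ell=\sum_\Pi\Pi^\ell A_\Pi(\ell)$. Suppose that in each one the sum runs over finitely many distinct $\Pi>0$, every $A_\Pi$ belongs to $\mathcal G$, and at least one $A_\Pi$ has no zero in $\mathbb N$. Then there are infinitely many $\ell$ at which all the sequences are nonzero.*

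The third step uses the exponents to recover the geometry.

**Lemma 6.** *Let $\Lambda$ be a linear functional on $\mathcal E$ with $\Lambda(\mathcal N_A)\ne0$ for some $A\in\mathcal M$ having at least two atoms. For every sufficiently large even $q$, there are $E,\Pi>0$ such that $\Lambda(F_{q,E,\Pi,\ell})\ne0$ for all $\ell\in\mathbb N$.*

### 5.2 The Span of One Layer

Combining these lemmas gives the main result.

**Theorem 7.** *Let $n\ge2$ and $w\ge0$. Let $\mathcal M$ be a discrete class and $Q$ an admissible set of exponents. The following spaces have the same closure in $\mathcal E$:*

*(a) the span of $\{S_q(j,\ell):j\le0,\ \ell\in\mathbb N,\ q\in Q\}$;*

*(b) the span of the cluster counts;*

*(c) the tempered energies.*

*In particular, for every tempered energy $U$ and every $\varepsilon>0$, there are finitely many such indices $(j_i,\ell_i,q_i)$ and real weights $\alpha_i$ with*
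$$\Big|U(X)-\sum_i\alpha_i\,S_{q_i}X(j_i,\ell_i)\Big|\le\varepsilon|X|\qquad\text{for all }X\in\mathcal M.\tag{9}$$

By Lemma 1, further layers do not enlarge this closure.

**Corollary 8.** *On a discrete class, every $k$-layer coefficient $\|\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}\rho_X\|_2^2$ is a limit in $\mathcal E$ of linear combinations of one-layer coefficients with $q\in[1,2]$.*

Arbitrary positions can be handled by rounding. Let $[X]_h$ be obtained by moving each atom to a nearest point of $h\mathbb Z^n$.

**Corollary 9.** *Let $U$ be an invariant function satisfying (5) on all $d/2$-separated molecules with charges in a finite set $Z$. Suppose that moving each atom by at most $h$ changes $U(X)$ by at most $\omega(h)|X|$, where $\omega(h)\to0$ as $h\to0$. For every $\varepsilon>0$, there are $h>0$ and a finite linear combination $L$ of one-layer coefficients with $q\in[1,2]$ such that*
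$$|U(X)-L([X]_h)|\le\varepsilon|X|$$
*for every $d$-separated molecule with charges in $Z$.*

To see this, choose $h$ with $\sqrt n\,h\le d/2$ and $\omega(\sqrt n\,h/2)\le\varepsilon/2$. Then apply (9) with accuracy $\varepsilon/2$ and $D=\{h\sqrt k:k\in\mathbb N\}\cap[d/2,\infty)$.

**Example 1.** Attach a finite-dimensional quantum system to each species, and let
$$\mathsf H_X=\sum_a\mathsf h_{c(a)}+\sum_{\{a,b\}}\mathsf h_{c(a),c(b),|a-b|},$$
where the pair terms have norm at most $K|a-b|^{-n-\eta}$. Deleting the terms that join $X_1$ to $X_2$ changes the lowest eigenvalue by at most the sum of their norms. The ground state energy is therefore tempered, and Theorem 7 applies without any spectral gap. If the pair terms are continuous in the distance, Corollary 9 applies as well.

## 6 Completeness

Any finite list of structures fits into one discrete class. Parts (a) and (b) below therefore place no restriction on the positions or on the positive charges.

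**Theorem 10.** *Let $Q$ be admissible, and let the indices range over $j\le0$, $\ell\in\mathbb N$ and $q\in Q$.*

*(a) The arrays $(S_qX(j,\ell))$ of pairwise noncongruent molecules are linearly independent. In particular, the array determines a molecule up to congruence.*

*(b) Two crystals have the same coefficients $\overline S_q(j,\ell)$ if and only if they are congruent.*

*(c) Let $X_i,Y_i$ be sequences in one discrete class. Then $S_qX_i(j,\ell)/|X_i|-S_qY_i(j,\ell)/|Y_i|\to0$ for all indices if and only if $\mathcal N_A(X_i)/|X_i|-\mathcal N_A(Y_i)/|Y_i|\to0$ for all clusters $A$.*

Part (c) applies to growing pieces of lattice alloys and of quasicrystals with finite local complexity.

For a bounded number of atoms, finitely many coefficients suffice. The dimension count is the one used by Sontag [20] and in the finite witness theorem [2]. The additional ingredient is that a single coefficient separates any finite list of noncongruent pairs, although the indices are discrete. We use the following result.

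**Theorem 11** ([6])**.** *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and each set definable in it is a finite disjoint union of definable cells that are connected real-analytic submanifolds.*

**Theorem 12.** *For each $n\ge2$, $w\ge0$ and $N\in\mathbb N$, there are at most $2(n+1)N+1$ triples $(j,\ell,q)$, with $q$ even, whose coefficients determine every molecule with at most $N$ atoms up to congruence.*

In $\mathbb R^3$ this is $8N+1$ coefficients. Their exponents must grow with $N$, as the next result shows.

**Proposition 13.** *For each $N\ge3$ there are noncongruent $N$-atom molecules whose coefficients $S_q(j,\ell)$ agree for all $j$, all $\ell$ and all even $q<N$. Hence, for a set $Q$ of even integers, the conclusions of Theorems 7 and 10 hold if and only if $Q$ is infinite.*

## 7 Stability Properties

Assume $w>0$. Using the weights $2^{-\ell}$ of [1], define
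$$\|SX-SY\|=\sum_{\ell\in\mathbb N}\sum_{j\le0}2^{-\ell}\sup_{1\le q\le2}|S_qX(j,\ell)-S_qY(j,\ell)|,\tag{10}$$
and likewise $\|\overline SX-\overline SY\|$ for crystals. Let $X_\tau$ be obtained from $X$ by moving each atom $a$ to $a-\tau(a)$.

**Theorem 14.** *For $w>0$, these expressions define metrics on congruence classes of molecules and of crystals. Suppose that $X$ is a $d$-separated molecule with charges at most $c_*$, and that $\tau\in C^1(\mathbb R^n;\mathbb R^n)$ satisfies $\|D\tau\|_\infty\le1/2$. Then*
$$\|SX-SX_\tau\|\le K\|D\tau\|_\infty|X|,$$
*where $K$ depends only on $n,w,d,c_*$. If instead $X$ and $X_\tau$ are crystals, the same hypotheses give $\|\overline SX-\overline SX_\tau\|\le K\|D\tau\|_\infty$.*

## 8 Future Work

We do not know whether Theorem 7 holds on all $d$-separated molecules without the rounding in Corollary 9. Our proof uses the finiteness of the set of clusters of bounded diameter in an essential way.

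Proposition 13 leaves open whether one exponent that is not an even integer, such as $q=1$, is enough. It would also be useful to bound the degrees and weights in (9). Depth does not enlarge the closed span, but it may greatly reduce these quantities.

## A Proof of Lemma 1

The difference $\mathcal N_A(X)-\mathcal N_A(X_1)-\mathcal N_A(X_2)$ counts embeddings whose image meets both parts. Each such image contains a pair in $X_1\times X_2$ at distance at most $\operatorname{diam}A$. By (1), each pair belongs to boundedly many embeddings. This proves (5).

For the scattering coefficients, let $u,u_1,u_2$ be the iterated moduli of $X,X_1,X_2$. Put
$$\chi=|\Psi_{j_1,\ell_1}|*|\psi_{j_2,\ell_2}|*\cdots*|\psi_{j_k,\ell_k}|,\qquad M_i(x)=\sum_{a\in X_i}c(a)\chi(x-a).$$
We have $\chi(x)\le Ke^{-\kappa|x|^2}$ for some $\kappa>0$, so the $M_i$ are uniformly bounded by (1). Iterating the pointwise inequality $|\sigma_{j,\ell}f-\sigma_{j,\ell}g|\le|f-g|*|\psi_{j,\ell}|$ after the first layer gives
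$$u_i\le M_i,\qquad|u-u_1|\le M_2,\qquad|u-u_2|\le M_1.$$
Since $t^q$ is Lipschitz on bounded intervals,
$$|u^q-u_1^q-u_2^q|\le K\min(M_1,M_2)\le K\sum_{a\in X_1}\sum_{b\in X_2}\sqrt{\chi(x-a)\chi(x-b)}.$$
Each summand has integral at most $Ke^{-\kappa|a-b|^2/4}$, which proves (5). ∎

## B Proof of Lemma 2

Applying (5) repeatedly to a partition $X=X_1\sqcup\dots\sqcup X_r$ gives
$$\Big|U(X)-\sum_iU(X_i)\Big|\le K\sum_{a,b\text{ in different parts}}|a-b|^{-n-\eta}.\tag{11}$$
For each $\gamma>0$, (1) bounds $\sum_{b\ne a}|a-b|^{-n-\gamma}$ uniformly in $X$ and $a$. Partitioning into single atoms therefore shows that $U\in\mathcal E$.

Tile $\mathbb R^n$ by half-open cubes of side $L$. Translate the tiling by a uniform vector in $[0,L)^n$, and then apply a Haar distributed orthogonal map. The law of the resulting tiling is isometry invariant. Let $U_L(X)$ be the expected sum of $U$ over the nonempty intersections of $X$ with the cubes.

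Set $\eta'=\min(1,\eta/2)$. Two points $a,b$ lie in different cubes with probability at most
$$\min(1,\sqrt n|a-b|/L)\le(\sqrt n|a-b|/L)^{\eta'}.$$
Thus (11) gives $\|U-U_L\|_{\mathcal E}\le KL^{-\eta'}$.

By Möbius inversion, $U(X)=\sum_{\emptyset\ne B\subset X}\Phi(B)$, where $\Phi(B)=\sum_{\emptyset\ne B'\subset B}(-1)^{|B\setminus B'|}U(B')$. Hence
$$U_L(X)=\sum_{\emptyset\ne B\subset X}\Phi(B)\,\mathbb P(B\text{ lies in one cube}).$$
The summand is invariant and vanishes when $\operatorname{diam}B>\sqrt nL$. By (6), $U_L$ is a linear combination of cluster counts. ∎

## C Proof of Lemma 3

For $s>0$, define
$$J_s(X)=\Big(\frac{qs}{\pi}\Big)^{n/2}\int_{\mathbb R^n}\Big|\sum_{a\in X}c(a)e^{-s|x-a|^2}H_\ell(x-a)\Big|^q\,dx.$$
By (4), $S_q(j,\ell)$ is a positive multiple of $J_{s_j}$. Put
$$W_{\mathbf a}(x)=\prod_{i=1}^{q/2}H_\ell(x-a_{2i-1})\cdot H_\ell(x-a_{2i}).$$
Expand the $q$-th power, and use $\sum_i|x-a_i|^2=q|x-\bar a|^2+E(\mathbf a)$. Integrating the polynomial $W_{\mathbf a}$ against a Gaussian gives
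$$J_s(X)=\sum_{\mathbf a\in X^q}c(\mathbf a)e^{-sE(\mathbf a)}\sum_{r=0}^{q\ell/2}\frac{\Delta^rW_{\mathbf a}(\bar a)}{r!\,(4qs)^r}.\tag{12}$$

Since $E(\mathbf a)=q^{-1}\sum_{i<i'}|a_i-a_{i'}|^2$, its possible values form a locally finite set $0=E_0<E_1<\cdots$. Grouping terms, we write
$$J_s=\sum_ie^{-sE_i}\sum_{r=0}^{q\ell/2}s^{-r}J_{i,r}.\tag{13}$$
Each $J_{i,r}$ is a linear combination of cluster counts, by (2) and (6).

Every entry of $\mathbf a$ is within $\sqrt{E(\mathbf a)}$ of $\bar a$. Consequently $|\Delta^rW_{\mathbf a}(\bar a)|\le K(1+E(\mathbf a))^{q\ell/2}$. By (1), at most $|X|(1+4\sqrt T/d)^{n(q-1)}$ tuples have $E(\mathbf a)\le T$. These two bounds have the following consequences.

- The series (13) converges in the complexification of $\mathcal E$, locally uniformly on $\operatorname{Re}s>0$. Thus $f(s)=\Lambda(J_s)$ is holomorphic there, with $\Lambda$ extended complex linearly.
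- For real $s\ge1$, the sum of the terms after index $i$ has norm at most $K_ie^{-sE_{i+1}}$.

If $w>0$, the zeros $s_j$ of $f$ accumulate at $1/(2w^2)$, so $f\equiv0$. If $w=0$, those zeros tend to $+\infty$. In both cases $f$ has arbitrarily large real zeros.

Suppose that some $\Lambda(J_{i,r})$ is nonzero. Choose the least such $i$, and then the least $r$. We obtain $f(s)\sim\Lambda(J_{i,r})s^{-r}e^{-sE_i}$ as $s\to+\infty$, a contradiction. So every $\Lambda(J_{i,r})$ vanishes.

Tuples with $E(\mathbf a)=0$ are constant, and for them $W_{\mathbf a}(x)=|x-a_1|^{q\ell}$. Hence $J_{0,q\ell/2}$ is a positive multiple of $\sum_zz^q\mathcal N_z$, which gives the first identity in (8). For $i\ge1$, formula (2) gives $J_{i,0}=\sum_{\Pi>0}\Pi^\ell F_{q,E_i,\Pi,\ell}$. Tuples with $\Pi(\mathbf a)=0$ contribute nothing here, because $H_\ell(0)=0$. This gives the second identity. ∎

## D Proof of Lemma 5

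**Step 1: an algebra of measures.** Let $\mathcal B$ be the complex span of the Dirac mass at $0$ and the finite measures $t^{\alpha-1}\beta(t)\,dt$ on $[0,\infty)$. Here $\alpha>0$, and $\beta$ is complex valued and analytic near every point of $[0,\infty)$.

The convolution of two such densities is
$$t^{\alpha_1+\alpha_2-1}\int_0^1v^{\alpha_1-1}(1-v)^{\alpha_2-1}\beta_1(tv)\beta_2(t(1-v))\,dv.$$
The integral is holomorphic in $t$ on a thin convex neighborhood of any interval $[0,t_0]$. So $\mathcal B$ is an algebra under convolution.

The Laplace transform $\widetilde\mu(z)=\int e^{-zt}\,d\mu(t)$ embeds $\mathcal B$ in the holomorphic functions on $\operatorname{Re}z>0$. Thus $\mathcal B$ is an integral domain. Moreover, every nonzero $\mu\in\mathcal B$ has $0$ in its support, because its density is analytic on $(0,\infty)$.

**Step 2: representing $\mathcal G$.** We claim that every $A\in\mathcal G$ is a finite sum
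$$A(\ell)=\sum_\omega\omega^\ell\,\widetilde\mu_\omega(\ell),\qquad|\omega|=1,\quad\mu_\omega\in\mathcal B.\tag{14}$$
Such sums form an algebra, so it suffices to treat $P_\ell(\cos\theta)$. If $n=2$ or $\theta\in\{0,\pi\}$, this equals $\cos\ell\theta$ and the claim is clear.

Otherwise we use a representation that goes back to Stieltjes [22, Chapter IV]. Substitute $z=\cos\theta+iv\sin\theta$ in (3), and note that $(1-ze^{i\theta})(1-ze^{-i\theta})=(1-v^2)\sin^2\theta$. Up to a factor independent of $\ell$, we find that $P_\ell(\cos\theta)$ equals
$$\int_{e^{-i\theta}}^{e^{i\theta}}z^\ell(1-ze^{i\theta})^{\lambda-1}(1-ze^{-i\theta})^{\lambda-1}\,dz,$$
taken along the chord with principal branches.

The integrand is holomorphic in the unit disk, and its endpoint singularities are integrable because $\lambda>0$. Replace the chord by the two radii, and set $z=e^{\pm i\theta-t}$. The radii contribute
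$$\pm e^{\pm i(\ell+1)\theta}\int_0^\infty e^{-\ell t}\,e^{-t}(1-e^{-t})^{\lambda-1}(1-e^{\pm2i\theta-t})^{\lambda-1}\,dt.$$
Since $e^{2i\theta}\ne1$, these densities belong to $\mathcal B$, with $\alpha=\lambda$. This proves (14).

**Step 3: passing to a group ring.** By (14), each sequence $u$ in the lemma is a finite sum of terms $\omega^\ell\widetilde\mu(\ell)$ with $\omega\in\mathbb C\setminus\{0\}$. The terms with $|\omega|=\Pi$ add up to $\Pi^\ell A_\Pi(\ell)$.

The numbers $\omega$ from all the sequences generate a finitely generated multiplicative group. Let $M$ be the order of its torsion subgroup. The $M$-th powers form a free abelian group $\Omega$. The group ring $\mathcal B[\Omega]$ is then a ring of Laurent polynomials over $\mathcal B$, and so it is an integral domain.

For $\xi=\sum_\zeta\mu_\zeta[\zeta]\in\mathcal B[\Omega]$ and $k\in\mathbb N$, put
$$\xi\langle k\rangle=\sum_\zeta\zeta^k\,\widetilde\mu_\zeta(Mk).$$
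This is a ring homomorphism for each $k$. Collecting terms with equal $\omega^M$ gives an element $\xi_u$ with $\xi_u\langle k\rangle=u_{Mk}$. Its part on the circle $|\zeta|=\Pi^M$ evaluates to $\Pi^{Mk}A_\Pi(Mk)$. By hypothesis one of these parts is nonzero, so $\xi_u\ne0$. Hence $\xi=\prod_u\xi_u$ is nonzero.

**Step 4: a nonzero element has infinitely many nonzero values.** Write $\xi=\sum_\zeta\mu_\zeta[\zeta]$ with all $\mu_\zeta\ne0$, and suppose that $\xi\langle k\rangle=0$ for $k\ge k_0$. Let $\vartheta$ be the sum of the images of the $\mu_\zeta$ under $t\mapsto\zeta e^{-Mt}$. This is a finite measure on the union $\Sigma$ of the segments $[0,\zeta]$. It has no mass at $0$, and $\int z^k\,d\vartheta=\xi\langle k\rangle$.

The set $\Sigma$ has empty interior and connected complement. Theorem 4 gives $z^{k_0}\vartheta=0$, and hence $\vartheta=0$.

Now choose $\zeta$ of largest modulus. No other segment contains $\zeta$, so near $\zeta$ the measure $\vartheta$ is the image of $\mu_\zeta$ alone. That image is nonzero near $\zeta$ by Step 1, a contradiction. Thus $\prod_uu_{Mk}=\xi\langle k\rangle\ne0$ for infinitely many $k$. ∎

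## E Proof of Lemma 6

A *shape* is a list $y=(y_0,y_1,\dots,y_m)$ of distinct points with $y_0=0$ and distances in $D$. Shapes are taken up to orthogonal maps, so a shape is determined by its Gram matrix $\Gamma=(y_b\cdot y_{b'})_{b,b'=1}^m$. Its *radius* is $\max_b|y_b|$. Only finitely many shapes have radius below a given bound. For charges $z\in Z^{m+1}$, let $\mathcal N_{y,z}$ be the corresponding cluster count, and put $\nu(y,z)=\Lambda(\mathcal N_{y,z})$.

**Step 1: a maximal shape.** Choose $R$ so that some shape with $m\ge1$ and radius at most $R$ has $\nu(y,\cdot)\not\equiv0$. Among all such shapes, fix one with $m$ as large as possible. Call it $y$, and call its Gram matrix $\Gamma$.

**Step 2: multiplicities.** For $k\in(2\mathbb N)^m$, set
$$\|k\|=\sum_bk_b,\qquad p=\sum_bk_by_b,\qquad T=\sum_bk_b|y_b|^2.$$
We choose $k$ with three properties.

(i) The numbers $y_b\cdot p$, $0\le b\le m$, are distinct.

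(ii) $\Gamma'k\ne\Gamma k$ for every Gram matrix $\Gamma'\ne\Gamma$ of a shape with the same $m$ and radius at most $R$.

(iii) The number $\nu_k(z_0)=\sum_{z_1,\dots,z_m}\nu(y,z)z_1^{k_1}\cdots z_m^{k_m}$ is nonzero for some $z_0\in Z$.

For $b\ne b'$, the linear form $k\mapsto(y_b-y_{b'})\cdot p$ is nonzero, because $y_b-y_{b'}$ is a nonzero vector in the span of $y_1,\dots,y_m$. So (i) and (ii) exclude finitely many proper linear subspaces of $\mathbb R^m$. Let $k^0$ be a large even multiple of a positive integer vector outside these subspaces. Then (i) and (ii) hold on the whole box $k^0+\{0,2,\dots,2|Z|-2\}^m$.

The matrix $(z_1^{k_1}\cdots z_m^{k_m})$, indexed by this box and by $Z^m$, is a tensor product of rescaled Vandermonde matrices in the distinct numbers $z^2$. It is invertible, so (iii) holds somewhere in the box. Fix such a $k$. By (i), $p\ne0$.

**Step 3: finitely many competitors.** Let $y'=(y'_0,\dots,y'_{m'})$ be a shape, let $k'\in\mathbb N^{m'}$, and let $q>2\|k'\|$. A $q$-tuple has *type* $(y',k')$ if, after an isometry, it consists of $k'_b$ copies of $y'_b$ for each $b\ge1$ and $q-\|k'\|$ copies of $0$. Define $p'$ and $T'$ as in Step 2. The barycenter of such a tuple is $p'/q$, so
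$$E=T'-\frac{|p'|^2}{q},\qquad\Pi^2=\Big(\frac{|p'|}{q}\Big)^{2(q-\|k'\|)}\prod_{b=1}^{m'}\Big|y'_b-\frac{p'}{q}\Big|^{2k'_b}.\tag{15}$$
Let $E_q,\Pi_q$ be these values for the type $(y,k)$. For large $q$ we have $0<E_q\le T$ and $\Pi_q>0$.

Consider any $q$-tuple from a molecule in $\mathcal M$ with $E(\mathbf a)\le T$. At most $4T/d^2$ entries are at distance $d/2$ or more from $\bar a$. The remaining entries coincide, by $d$-separation. All entries are within $2\sqrt T$ of each other. Hence, for $q>8T/d^2$, the tuple has a type from a finite list that does not depend on $q$.

Call a type in this list *persistent* if its values (15) equal $(E_q,\Pi_q)$ for infinitely many $q$. For all large $q$, every tuple contributing to $F_{q,E_q,\Pi_q,\ell}$ has a persistent type.

**Step 4: persistent types.** Let $(y',k')$ be persistent. The first equation in (15) gives $T'=T$ and $|p'|=|p|$. The second gives
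$$(t|p|)^{2\|k'\|}\prod_{b=1}^m|y_b-tp|^{2k_b}=(t|p|)^{2\|k\|}\prod_{b=1}^{m'}|y'_b-tp'|^{2k'_b}$$
for infinitely many $t=1/q$. Both sides are polynomials in $t$, so they agree identically. Comparing their orders at $t=0$ gives $\|k'\|=\|k\|$. Thus the two products are equal.

Factor $|y_b-tp|^2=|p|^2(t-\zeta_b)(t-\bar\zeta_b)$, where
$$\operatorname{Im}\zeta_b\ge0,\qquad\operatorname{Re}\zeta_b=\frac{y_b\cdot p}{|p|^2},\qquad|\zeta_b|=\frac{|y_b|}{|p|},$$
and define $\zeta'_b$ in the same way. Comparing roots gives an equality of point measures,
$$\sum_{b=1}^mk_b\,\delta_{\zeta_b}=\sum_{b=1}^{m'}k'_b\,\delta_{\zeta'_b}.$$
Real roots cause no difficulty, since their multiplicities are doubled on both sides.

Every $\zeta'_b$ is one of the $\zeta_b$, so $y'$ has radius at most $R$. The $\zeta_b$ are distinct by (i), so $m'\ge m$. There are two cases.

- If $m'>m$, then $\nu(y',\cdot)\equiv0$ by the maximality in Step 1.
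- If $m'=m$, relabel so that $\zeta'_b=\zeta_b$ and $k'=k$. Then $y'_b\cdot p'=y_b\cdot p$ for every $b$, which says that $\Gamma'k=\Gamma k$. By (ii), $y'=y$.

**Step 5: evaluation.** Let $q$ be large and even. By (6) and Step 4, the tuples in $F_{q,E_q,\Pi_q,\ell}$ with more than $m+1$ distinct entries contribute a combination of cluster counts that $\Lambda$ annihilates. The remaining tuples are exactly those of type $(y,k)$.

A tuple of this type determines its embedding of $y$ uniquely. The image $a_*$ of $y_0$ is its majority entry. By (i), the image of $y_b$ is the only point $a$ of the tuple with $(a-a_*)\cdot\sum_i(a_i-a_*)=y_b\cdot p$. Therefore
$$\Lambda(F_{q,E_q,\Pi_q,\ell})=\Theta_{q,\ell}\sum_{z_0\in Z}z_0^{q-\|k\|}\nu_k(z_0),\tag{16}$$
where $\Theta_{q,\ell}$ is the sum of $\prod_iP_\ell(e_{2i-1}\cdot e_{2i})$ over all orderings of one multiset of this type.

To see that $\Theta_{q,\ell}>0$, put $k_0=q-\|k\|$ and
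$$h_b=H_\ell\Big(\frac{y_b-p/q}{|y_b-p/q|}\Big),\qquad0\le b\le m.$$
These are unit vectors. By (2), $\Theta_{q,\ell}$ is the coefficient of $x_0^{k_0}\cdots x_m^{k_m}$ in $|\sum_bx_bh_b|^q$. For a standard Gaussian vector $\gamma$ we have $\mathbb E(\gamma\cdot v)^q=(q-1)!!\,|v|^q$. Hence
$$\Theta_{q,\ell}=\frac{q!}{(q-1)!!\,k_0!\cdots k_m!}\ \mathbb E\prod_{b=0}^m(\gamma\cdot h_b)^{k_b}>0,$$
because all the exponents are even.

Finally, the sum in (16) is nonzero for large $q$. By (iii) there is a largest $z_0$ with $\nu_k(z_0)\ne0$, and its term dominates. None of the thresholds on $q$ depends on $\ell$. ∎

## F Proof of Theorem 7

By Lemmas 1 and 2, the spaces (b) and (c) have the same closure, and (a) is contained in (c). By the Hahn–Banach theorem, it remains to show that a bounded functional $\Lambda$ annihilating (a) also annihilates every cluster count.

We first show that, for infinitely many even $q$,
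$$\Lambda(S_q(j,\ell))=0\qquad\text{for all }j\le0\text{ and }\ell\in\mathbb N.\tag{17}$$
This needs proof only when $Q$ has a finite accumulation point. Fix $j$ and $\ell$. By (1), $\sigma_{j,\ell}\rho_X\le K$ uniformly in $X\in\mathcal M$. For complex $q$ with $\operatorname{Re}q>1/2$,
$$\int(\sigma_{j,\ell}\rho_X)^{\operatorname{Re}q}\le K^{\operatorname{Re}q-1/2}\sum_{a\in X}c(a)^{1/2}\int|\Psi_{j,\ell}|^{1/2}.$$
So the functions $q\mapsto|X|^{-1}\int(\sigma_{j,\ell}\rho_X)^q$ are holomorphic on this half-plane and locally bounded, uniformly in $X$. By Cauchy's estimates, their Taylor series converge uniformly in $X$. Hence $q\mapsto\Lambda(S_q(j,\ell))$ is holomorphic. It vanishes on $Q$, so it vanishes identically. This proves (17).

By Lemma 3, both identities in (8) hold for these $q$ and all $\ell$. Letting $q\to\infty$ in the first identity shows that $\Lambda(\mathcal N_z)=0$ for every $z\in Z$.

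Suppose that $\Lambda(\mathcal N_A)\ne0$ for some $A$ with at least two atoms. Choose $q$ satisfying (17) and large enough for Lemma 6, and take $E$ from that lemma. The sequence
$$u_\ell=\sum_{\Pi>0}\Pi^\ell\Lambda(F_{q,E,\Pi,\ell})$$
satisfies the hypothesis of Lemma 5, so it is nonzero for some $\ell$. This contradicts the second identity in (8). ∎

## G Proof of Theorem 10

**Part (a).** Suppose that $\sum_i\alpha_iS_qX_i(j,\ell)=0$ for all indices, where the finitely many $X_i$ are pairwise noncongruent and every $\alpha_i\ne0$. Put the $X_i$ in one discrete class. Theorem 7 gives $\sum_i\alpha_i\mathcal N_A(X_i)=0$ for every $A$.

Take $A$ to be an $X_i$ with the largest number of atoms. It embeds in itself. It embeds in no other member of the list, since a distance preserving bijection between finite sets extends to an isometry. The sum is therefore nonzero, a contradiction.

**Part (c).** The functionals $U\mapsto U(X_i)/|X_i|-U(Y_i)/|Y_i|$ have norm at most $2$. The set of $U$ on which they tend to zero is thus a closed subspace of $\mathcal E$. By Theorem 7, it contains all the coefficients if and only if it contains all the cluster counts.

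**Part (b).** Let $X$ be a crystal, let $\phi$ be a bi-Lipschitz homeomorphism of $\mathbb R^n$, and put $X_R=X\cap\phi(B_R)$. By (1) and (4), there is $\kappa>0$ with
$$\big|\sigma_{j,\ell}\rho_{X_R}(x)-\mathbf 1_{\phi(B_R)}(x)\,\sigma_{j,\ell}\rho_X(x)\big|\le Ke^{-\kappa\operatorname{dist}(x,\partial\phi(B_R))^2}.$$
The right side has integral $O(R^{n-1})$, and both moduli are bounded. Only $O(R^{n-1})$ period cells meet the boundary, while $|X_R|$ has order $R^n$. Hence
$$\frac{S_qX_R(j,\ell)}{|X_R|}\longrightarrow\overline S_qX(j,\ell).\tag{18}$$

Now let $X$ and $Y$ be crystals with equal coefficients, and take $\phi$ to be the identity. Their finite pieces lie in one discrete class, so part (c) applies to $X_R$ and $Y_R$. For every finite nonempty $A\subset X$, periodicity gives $\liminf\mathcal N_A(X_R)/|X_R|>0$. Thus $A$ embeds in $Y$.

For each large $R$, choose an isometry $g_R$ that maps $X_R$ into $Y$ and preserves charges. After composing with periods of $Y$, we may assume that $g_R(0)$ is bounded. A subsequence converges to an isometry $g$. Since $Y$ is separated, $gX\subset Y$ and $g$ preserves charges. By symmetry $Y$ also embeds in $X$, so the two crystals have the same number of atoms per unit volume.

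Let $v$ be a period of $gX$, and let $a\in gX$. Two of the points $a+kv$, $k\in\mathbb N$, lie in the same coset of the lattice of $Y$. So a nonzero multiple of $v$ is a period of $Y$. It follows that $gX$ and $Y$ share a full-rank lattice of periods. The set $Y\setminus gX$ is periodic and has density zero, so it is empty. The converse follows from invariance. ∎

## H Proof of Theorem 12

We first show that one coefficient with even $q$ separates any finite list of noncongruent pairs $(X_i,Y_i)$. Put all the molecules in one discrete class, order each pair so that $|X_i|\ge|Y_i|$, and let $\Lambda_i(U)=U(X_i)-U(Y_i)$.

A pair of single atoms with different charges is separated by every coefficient, so we may discard such pairs. For each remaining pair, $|X_i|\ge2$ and $\Lambda_i(\mathcal N_{X_i})>0$. Choose one even $q$ large enough for Lemma 6 for all $i$, and let $E^{(i)}$ be the resulting values of $E$. Lemma 5 gives one $\ell$ such that
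$$\sum_{\Pi>0}\Pi^\ell\Lambda_i(F_{q,E^{(i)},\Pi,\ell})\ne0\qquad\text{for every }i.$$
By Lemma 3, each $\Lambda_i(S_q(j,\ell))$ vanishes for only finitely many $j\le0$. Any other $j\le0$ separates all the pairs.

Now parametrize molecules by ordered lists of positions and charges. The noncongruent pairs with at most $N$ atoms each form a finite union of semialgebraic sets of dimension at most $2(n+1)N$. By (12), each coefficient with even $q$ is a finite sum of polynomials times exponentials of polynomials in these parameters. It is therefore real analytic and definable in $\mathbb R_{\mathrm{an},\exp}$.

Suppose some coefficients have been selected. The noncongruent pairs that they fail to separate form a definable set. Decompose it into finitely many analytic cells by Theorem 11, and pick one pair in each cell. Select one further coefficient that separates all the chosen pairs.

On each cell, the difference of this coefficient is analytic and not identically zero. Its zero set is nowhere dense in the cell and definable, so it has smaller dimension. Each selection thus lowers the dimension of the set of unseparated pairs. After at most $2(n+1)N+1$ selections, that set is empty. ∎

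## I Proof of Proposition 13

Let $X_\alpha$ be a regular $N$-gon whose $k$-th vertex has charge $2+\cos(2\pi k/N+\alpha)$. For even $q$, the coefficient $S_qX_\alpha(j,\ell)$ is a polynomial of degree $q$ in the charges. It is therefore a trigonometric polynomial in $\alpha$ of degree at most $q$.

Rotation invariance makes it $2\pi/N$-periodic, so it is constant when $q<N$. The molecule $X_0$ has an atom of charge $3$ and $X_{\pi/N}$ does not, so they are not congruent.

If $Q$ is a finite set of even integers, take $N>\max Q$. On a discrete class containing these two molecules, the closed span of the coefficients then omits the count of atoms of charge $3$. ∎

## J Proof of Theorem 14

Put $\epsilon=\|D\tau\|_\infty$ and $\phi_t=\mathrm{id}-t\tau$ for $0\le t\le1$. Each $\phi_t$ is a bi-Lipschitz diffeomorphism, with
$$|\phi_t(x)-\phi_t(a)|\ge\tfrac12|x-a|,\qquad\det D\phi_t\ge2^{-n},\qquad|\det D\phi_t-1|\le K\epsilon.$$
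Define
$$V(x)=\sum_ac(a)\Psi_{j,\ell}(x-a),\qquad V'(x)=\sum_ac(a)\Psi_{j,\ell}(\phi_1(x)-\phi_1(a)).$$
Since $\int|\psi_{j,\ell}|=1$, we have $|V|\le\|\rho_X\|_\infty$ and $|V'|\le\|\rho_{X_\tau}\|_\infty$. By (1), both bounds are at most a constant depending on $n,w,d,c_*$.

A change of variables gives $S_qX_\tau(j,\ell)=\int|V'|^q\det D\phi_1$. Hence, uniformly for $1\le q\le2$,
$$|S_qX_\tau(j,\ell)-S_qX(j,\ell)|\le K\int|V'-V|+K\epsilon\int|V|.\tag{19}$$

Let $\beta_j=2^j/r_j\le\min(1,2^j/w)$. By (4), $\int|V|\le c_*\beta_j^\ell|X|$.

For the other term, differentiate $\Psi_{j,\ell}(u)$ in $t$, where $u=\phi_t(x)-\phi_t(a)$. We have $|\partial_tu|\le\epsilon|x-a|\le2\epsilon|u|$. Changing variables from $x$ to $u$ and using (4) gives
$$\int|V'-V|\le2^{n+1}c_*\,\epsilon\,\beta_j^\ell\,|X|\int|u|\,\|D\psi_\ell(u)\|\,du.$$

The components of $H_\ell$ are harmonic. So the squared Hilbert–Schmidt norm of $DH_\ell(u)$ is $\frac12\Delta|u|^{2\ell}=\ell(2\ell+n-2)|u|^{2\ell-2}$. It follows that
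$$|u|\,\|D\psi_\ell(u)\|\le(|u|^2+2\ell+n)\,|\psi_\ell(u)|.$$
Since $\int|u|^2|\psi_\ell|=\ell+n$, the last integral is at most $3\ell+2n$.

Thus (19) is at most $K\epsilon\,\ell\,2^j|X|$. Summing over $j\le0$ and $\ell\in\mathbb N$ with the weights $2^{-\ell}$ proves the bound for molecules. The estimate $S_qX(j,\ell)\le K\int|V|\le K2^j|X|$ shows that (10) is finite.

For crystals, apply these bounds to $X\cap B_R$, whose deformation is $X_\tau\cap\phi_1(B_R)$. Divide by the number of atoms, and pass to the limit using (18) and Fatou's lemma.

Symmetry and the triangle inequality follow directly from (10). By Theorem 10 with $Q=[1,2]$, the distance vanishes exactly on congruent pairs. ∎
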